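# A Short Convergence Proof for Implicit Graduated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graduated optimization lowers the noise of stochastic gradient descent (SGD) in stages, so that the iterates see progressively less smoothed versions of the objective. Sato and Iiduka state that it reaches accuracy $\epsilon$ on weakly $(\mu_1,\mu_2)$-nice functions after $\Omega(1/\epsilon^2)$ rounds. Their proof uses an unstated hypothesis: the local niceness inequalities hold along the trajectory. We give three results. First, we prove their theorem under this hypothesis in less than a page, using one recursion in the last stage. Second, we show that the hypothesis cannot simply be omitted: without it, the statement is false for every choice of positive stage lengths. Third, we bound the failure probability of SGD without assuming anything about its trajectory.

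## 1 Introduction

### 1.1 Background

SGD (Robbins and Monro, 1951) with learning rate $\eta$ and gradient noise $\omega_t$ can be written as

$$w_{t+1}=w_t-\eta\nabla f(w_t)-\delta u_t,\qquad \delta u_t:=\eta\omega_t. \tag{1}$$

Kleinberg et al. (2018) observed that the points $x_t:=w_t-\eta\nabla f(w_t)$ satisfy

$$x_{t+1}=x_t-\delta u_t-\eta\nabla f(x_t-\delta u_t). \tag{2}$$

If the $u_t$ are independent copies of a centered vector $u$, then (2) is gradient descent (GD) with centered noise on the smoothed function $\hat f_\delta(x):=\mathbb E[f(x-\delta u)]$.

**Graduated Optimization.** Minimizing a sequence of increasingly accurate smoothings goes back to Blake and Zisserman (1987). Hazan et al. (2016) proved global convergence for $\sigma$-nice functions, using projections to keep the iterates in a region of strong convexity. Gargiani et al. (2020) analyzed homotopy SGD by assuming a Polyak–Łojasiewicz (PL) inequality in expectation along the iterates.

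Sato and Iiduka (2023), henceforth [SI], decrease $\delta$ in (2) through the learning rate and batch size. They allow heavy-tailed noise, replace strong convexity by PL and quadratic growth (QG), and use no projection. Their main result is Theorem 5.2. Our numbering refers to the version of [SI] that treats weakly nice functions.

### 1.2 Motivation

The proof in [SI], the only one we know, first analyzes a single stage. This takes a Hölder descent inequality, an expansion of $\|x-y\|^\alpha$, Young's inequality, and an average over time. An induction then links the stages.

The single-stage analysis applies the PL inequality at every iterate, although niceness supplies it only on a ball. The induction does not justify this, because it relies on the single-stage analysis and bounds only the expected distance at the start of each stage. We therefore ask how short the proof becomes once this hypothesis is explicit, and what is true without it.

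### 1.3 Contributions

**A Short Proof (Section 3).** We prove the convergence theorem under the hypothesis that its original proof uses, and we need that hypothesis only in the last stage (Theorem 3.1). We estimate the gradient step and the noise separately. The norm expansion, Young's inequality, the time average, and the induction over stages all disappear. The bound applies to the point the algorithm returns, whereas Theorem 5.1 of [SI] bounds a minimum over iterates.

**The Unconditional Statement Is False (Section 4.1).** We do not prove Theorem 5.2 of [SI] as literally worded. A one-dimensional example shows that no positive stage lengths make it true (Proposition 4.1).

**A Guarantee without a Trajectory Hypothesis (Section 4.2).** When the noise is small relative to the degree of smoothing, weak niceness makes $f$ itself PL on the initial ball. This gives an explicit bound on the failure probability (Theorem 4.1). The proof of Theorem 3.1 does not use Section 4.

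The basic tools are known:

- The PL recursion is due to Polyak (1963); see also Karimi et al. (2016).
- Separating the gradient step from the noise is common in the analysis of Langevin algorithms (Durmus et al., 2019).
- The interpolation defining $K$ below comes from [SI]. Fatkhullin et al. (2025) and Yamada et al. (2026) also use Hölder smoothness for heavy tails.
- The passage from $\hat f_\delta$ to $f$ follows Hazan et al. (2016).
- Restricting expectations to an event follows Mertikopoulos et al. (2020) and Weissmann et al. (2024), and our exit estimate is a stopped Lyapunov argument as in Kushner (1967).

## 2 Preliminaries

**Notation and Assumptions.** We write $B(z;r)$ for a closed Euclidean ball and $f^\star:=\inf f$. Fix $\alpha\in(1,2]$, $\gamma\in[1/2,1)$, and a random vector $u$ with $\theta:=\mathbb E\|u\|\le1$. The following is a standing assumption of [SI].

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable and $L_f$-Lipschitz, and $\nabla f$ is $L_g$-Lipschitz.

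Dominated convergence gives $\nabla\hat f_\delta(x)=\mathbb E[\nabla f(x-\delta u)]$. Averaging the two Lipschitz inequalities shows that $\hat f_\delta$ also satisfies Assumption 2.1 and that

$$|\hat f_\delta-f|\le L_f\theta\delta,\qquad \|\nabla\hat f_\delta-\nabla f\|\le L_g\theta\delta. \tag{3}$$

The degrees of smoothing are $\delta_m:=\gamma^{m-1}\delta_1$. In [SI], $\delta_m$ is proportional to $\eta_m/b_m^{(\alpha-1)/\alpha}$, with nonincreasing learning rates $\eta_m$ and nondecreasing batch sizes $b_m$. All we need from this is

$$\gamma^{m-1}\eta_1\le\eta_m\le\eta_1. \tag{4}$$

**Definition 2.1 (Weakly nice function [SI]).** The function $f$ is weakly $(\mu_1,\mu_2)$-nice, where $\mu_1,\mu_2>0$, if the functions $\hat f_{\delta_m}$ have global minimizers $z_m$ with the following properties for every $m\ge1$.

(i) $\|z_m-z_{m+1}\|\le(1-\gamma)\delta_m$.

(ii) For $x\in B_m:=B(z_m;3\delta_m)$, the gap $g_m:=\hat f_{\delta_m}-\hat f_{\delta_m}(z_m)$ satisfies

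$$\|\nabla g_m(x)\|^2\ge2\mu_1g_m(x),\qquad g_m(x)\ge\frac{\mu_2}{2}\|x-z_m\|^2. \tag{5}$$

We impose these conditions along the schedule. No Lipschitz function satisfies them for all $\delta>0$, since QG forces $3\delta\le2L_f/\mu_2$.

**Algorithm 1 (Implicit graduated optimization [SI]).**

1. Take $\epsilon\in(0,1)$, a starting point in $B_1$, and $0<\beta_0\le\min\{\gamma/(4L_f\delta_1),\ \gamma/(\sqrt{\mu_2}\,\delta_1)\}$.
2. Let $M$ be the least positive integer with $\gamma^M\le\beta_0\epsilon$.
3. For $m=1,\dots,M$, perform $T_m\ge1$ rounds of $x\leftarrow x-\eta_m\nabla\hat f_{\delta_m}(x)+\nu$.
4. Return the last point $x_{\rm out}$.

**Assumption 2.2.** There is $c\ge0$ such that each noise vector $\nu$ in stage $m$ has mean zero given the past and satisfies $\mathbb E\|\nu\|^\alpha\le(c\delta_m)^\alpha$.

This includes the SGD model (2) of [SI], in which $u$ is centered and has a finite $\alpha$-th moment. Indeed, there

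$$\nu=-\delta u-\eta\big(\nabla f(x-\delta u)-\nabla\hat f_\delta(x)\big).$$

By (3), $\|\nu\|\le\delta\|u\|+\eta L_g\delta(\|u\|+\theta)$, so we may take $c=(1+2\eta_1L_g)(\mathbb E\|u\|^\alpha)^{1/\alpha}$.

## 3 Analysis of Implicit Graduated Optimization

Let $K:=L_g^{\alpha-1}(2L_f)^{2-\alpha}$. The analysis rests on one lemma, proved in Appendix A.1.

**Lemma 3.1 (GD with noise).** Let $h\ge0$ satisfy Assumption 2.1. Let $0<\mu\le L_g$, $0<\eta<2/L_g$, and $a:=\mu\eta(2-L_g\eta)$. Suppose that

$$x_{t+1}=x_t-\eta\nabla h(x_t)+\nu_t,$$

where $\nu_t$ has mean zero given the past and $\mathbb E\|\nu_t\|^\alpha\le s^\alpha$. Let $A_1\supseteq\dots\supseteq A_T$ be events such that $A_t$ is determined before $\nu_t$ is drawn and $\|\nabla h(x_t)\|^2\ge2\mu h(x_t)$ on $A_t$. Then

$$\mathbb E[h(x_{T+1})\mathbf 1_{A_T}]\le e^{-aT}\,\mathbb E[h(x_1)\mathbf 1_{A_1}]+\frac{Ks^\alpha}{\alpha a}.$$

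For Algorithm 1, define

$$a_m:=\mu_1\eta_m(2-L_g\eta_m),\qquad H_m:=\frac{2L_f^2}{\mu_2a_m},\qquad I_m:=\frac{K(c\delta_m)^\alpha}{\alpha a_m},\qquad \epsilon_m:=\frac{\mu_2\delta_m^2}{2}.$$

Let $A$ be the event that (5), with $m=M$, holds at each of the $T_M$ points from which the last stage takes a step. These points need not lie in $B_M$. The next theorem is proved in Appendix A.2.

**Theorem 3.1 (Convergence of Algorithm 1).** Suppose that Assumptions 2.1 and 2.2 hold, $f$ is weakly $(\mu_1,\mu_2)$-nice, and $\eta_1<2/L_g$. Then

$$\mathbb E\big[(f(x_{\rm out})-f^\star)\mathbf 1_A\big]\le\frac\epsilon2+\frac{2L_f^2}{\mu_2}e^{-a_MT_M}+I_M. \tag{6}$$

The right side is at most $\epsilon$ in either of the following cases.

(a) $I_M<\epsilon_M$ and $T_M\ge H_M/(\epsilon_M-I_M)$. This is the stage-length rule of [SI], and it takes $\Omega(1/\epsilon^2)$ rounds.

(b) $I_M\le\epsilon/4$ and $T_M\ge a_M^{-1}\log\big(8L_f^2/(\mu_2\epsilon)\big)$. For every $c$ and every schedule, the first condition holds once $\beta_0$ is so small that $I_1(\beta_0\epsilon/\gamma)^{\alpha-1}\le\epsilon/4$.

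In both cases, $\mathbb P(A)=1$ implies $\mathbb E[f(x_{\rm out})]-f^\star\le\epsilon$.

**Remark 3.1 (Comparison with [SI]).** The original proof uses PL at every iterate and QG at the start of every stage. Ours uses them only at those same points of the last stage. Case (a) with $\mathbb P(A)=1$ is thus their Theorem 5.2 with this hypothesis made explicit.

Their recursion yields $H_m$ and $I_m$ with $\mu_1\eta_m(2-K\eta_m^{\alpha-1})$ in place of $a_m$, and with an extra nonnegative term in $I_m$. (The factor $\eta_m$ is missing from the denominators displayed in their Theorem 5.1.) For $\alpha=2$, these constants equal ours. For $L_f\ge1$, the identity

$$K\eta^{\alpha-1}/2=(L_g\eta/2)^{\alpha-1}L_f^{2-\alpha}$$

shows that their condition $K\eta^{\alpha-1}<2$ implies $\eta<2/L_g$ and that our constants are no larger. For $\alpha<2$ and $L_f<1$, their condition can also admit steps $\eta\ge2/L_g$. We exclude these, since even noiseless GD need not converge with them.

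**Remark 3.2 (Why case (b) is needed).** The inequality $I_m<\epsilon_m$ forces $c<1$ (Lemma 4.1(iii)), while the noise bound in [SI] has $c>1$. With that bound, their rule gives no positive stage length. Case (b) removes this obstruction. With the largest $\beta_0$ it allows, a last stage of $O(\epsilon^{-1/(\alpha-1)}\log(1/\epsilon))$ rounds suffices.

**Remark 3.3 (Confinement).** Sato and Iiduka also assert that the algorithm stays in the balls $B_m$. If this stronger property is granted for the output, their conclusion holds for all admissible $\beta_0$, all learning rates, and all stage lengths. Indeed, $x_{\rm out}\in B_M$ and Lemma 4.1(i) give $f(x_{\rm out})-f^\star\le4L_f\delta_M\le\epsilon$.

## 4 The Role of the Trajectory Hypothesis

### 4.1 A Counterexample

The indicator in (6) cannot be removed, even when the noise is bounded and every smoothing is strongly convex on its ball. The proof is in Appendix B.1.

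**Proposition 4.1.** Let $N=10^4$ and

$$f(x)=2\sin^2x+\frac{x^2}{1+x^2}.$$

Write $f$ as the average of $f(x)-Nx$ and $N$ copies of $f(x)+x$, and sample one term per round. Take $\alpha=2$, $\gamma=1/2$, $\eta_m=3\gamma^{m-1}/N$, and $\delta_m=\sqrt N\eta_m$. Then Assumptions 2.1 and 2.2 hold and $f$ is weakly $(1,1)$-nice. Nevertheless, for every starting point in $B_1$, every $M$, and all positive stage lengths, the output of either (1) or (2) satisfies

$$\mathbb P\Big(f(x_{\rm out})-f^\star\ge\frac45\Big)\ge1-\Big(\frac N{N+1}\Big)^{T_1}.$$

The gradient noise has variance exactly $N$, so $\delta_m$ is the degree of smoothing prescribed by [SI]. Their step-size conditions also hold. Yet the expected error is at least $4/(5(N+1))$ however small $\epsilon$ is, and the failure probability tends to one as $T_1$ grows.

### 4.2 A Bound on the Failure Probability

Let $\bar\mu:=\sqrt{\mu_1\mu_2}$. The following consequences of weak niceness are proved in Appendix B.2.

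**Lemma 4.1.** Let $f$ be weakly $(\mu_1,\mu_2)$-nice and satisfy Assumption 2.1.

(i) The points $z_m$ converge to a global minimizer $x^\star$ of $f$, and $\|z_m-x^\star\|\le\delta_m$.

(ii) If $L_g\theta<\bar\mu$, then $x^\star$ is the only stationary point of $f$ in $B_1$, and on $B_1$,

$$\|\nabla f\|^2\ge2\mu_0(f-f^\star),\qquad \mu_0:=\frac{(\bar\mu-L_g\theta)^2}{4L_g}.$$

(iii) We have $\bar\mu\le L_g$. If $\eta_m<2/L_g$ and $I_m<\epsilon_m$ for some $m$, then $L_gc<\bar\mu$.

For SGD, the constant $c$ of Section 2 satisfies $\theta\le c$. Hence the condition in (ii) holds whenever the rule in Theorem 3.1(a) gives a positive stage length.

Under this condition, $\Delta:=\min_{\partial B_1}f-f^\star$ is positive. Define $\bar a_m$ and $\bar I_m$ like $a_m$ and $I_m$, with $\mu_0$ in place of $\mu_1$, and let $q:=\gamma^{\alpha-1}$. The next theorem is proved in Appendix B.3.

**Theorem 4.1 (Failure probability of SGD).** Let $f$ be weakly $(\mu_1,\mu_2)$-nice and satisfy Assumption 2.1. Suppose that $\mathbb Eu=0$, $\mathbb E\|u\|^\alpha\le c^\alpha$, $L_g\theta<\bar\mu$, and $\eta_1<2/L_g$. Run (1) from $w_1\in B_1$ for $M$ stages, with parameters $\eta_m,\delta_m$ and lengths $T_m=\lceil1/\bar a_m\rceil$. Put $h_1:=f(w_1)-f^\star$. Then, for every $\epsilon>0$,

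$$\mathbb P\big(f(w_{\rm out})-f^\star>\epsilon\big)\le\frac1\Delta\Big(h_1+\frac{2\bar I_1}{1-q}\Big)+\frac{(h_1+4\bar I_1)q^{M-1}}{\epsilon}.$$

The second term tends to zero as $M$ grows. The first does not depend on $M$ or $\epsilon$, and it is small only when the initial gap and $c$ are small. Some term of this kind is necessary, because the example in Proposition 4.1 satisfies $L_g\theta<\bar\mu$.

## 5 Conclusion

Under the trajectory hypothesis used in its original proof, the convergence theorem for implicit graduated optimization follows from one PL recursion in the last stage. Weak niceness does not imply that hypothesis, and the theorem fails without it. For small noise and a good starting point, a bound on the failure probability takes its place.

## References

- A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.
- A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.
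- I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.
- M. Gargiani, A. Zanelli, Q. Tran-Dinh, M. Diehl, and F. Hutter. Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298, 2020.
- E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: When does SGD escape local minima? *ICML*, 2018.
- H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.
- P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.
- B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 1963.
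- H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 1951.
- [SI] N. Sato and H. Iiduka. Using stochastic gradient descent to smooth nonconvex functions: Analysis of implicit graduated optimization. arXiv:2311.08745, first posted 2023.
- S. Weissmann, S. Klein, W. Azizian, and L. Döring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.
- R. Yamada, N. Sato, and H. Iiduka. Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization. arXiv:2607.08104, 2026.

## Appendix A. Proof of the Main Theorem

### A.1 Proof of Lemma 3.1

For $p\in(1,2]$, put $K_p:=L_g^{p-1}(2L_f)^{2-p}$, so that $K_2=L_g$ and $K_\alpha=K$. We have

$$\|\nabla h(y+v)-\nabla h(y)\|\le\min\{L_g\|v\|,2L_f\}\le K_p\|v\|^{p-1}.$$

Integrating along the segment from $y$ to $y+v$ gives

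$$h(y+v)\le h(y)+\langle\nabla h(y),v\rangle+\frac{K_p}{p}\|v\|^p. \tag{7}$$

Let $y_t:=x_t-\eta\nabla h(x_t)$. On $A_t$, inequality (7) with $p=2$ and the PL inequality give

$$h(y_t)\le h(x_t)-\frac\eta2(2-L_g\eta)\|\nabla h(x_t)\|^2\le(1-a)h(x_t).$$

Now apply (7) with $p=\alpha$ to $x_{t+1}=y_t+\nu_t$. Both $y_t$ and $A_t$ are determined before $\nu_t$ is drawn, so the linear term has expectation zero on $A_t$. Hence

$$\mathbb E[h(x_{t+1})\mathbf 1_{A_t}]\le(1-a)\,\mathbb E[h(x_t)\mathbf 1_{A_t}]+\frac{Ks^\alpha}{\alpha}.$$

Since $h\ge0$, $A_t\subseteq A_{t-1}$, and $0<a\le\mu/L_g\le1$, this inequality can be iterated. The claim follows from $(1-a)^T\le e^{-aT}$ and $\sum_{j\ge0}(1-a)^j=1/a$. ∎

### A.2 Proof of Theorem 3.1

Since $\delta_M\le\delta_1\beta_0\epsilon/\gamma$, the choice of $\beta_0$ gives $L_f\delta_M\le\epsilon/4$ and $\epsilon_M\le\epsilon^2/2$. By (3),

$$f-f^\star\le g_M+2L_f\delta_M\le g_M+\epsilon/2.$$

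Let $x_1,x_2,\dots$ be the iterates of the last stage, and let $A_t$ be the event that (5) holds at $x_1,\dots,x_t$. On $A_1$, the distance $r:=\|x_1-z_M\|$ satisfies $\mu_2r^2/2\le g_M(x_1)\le L_fr$. Thus $g_M(x_1)\le2L_f^2/\mu_2$.

Taking $p=2$ and $v=-\nabla g_M(y)/L_g$ in (7) shows that $\|\nabla g_M\|^2\le2L_gg_M$. Comparing with (5) on $\partial B_M$ gives $\mu_1\le L_g$. Lemma 3.1 therefore applies with $h=g_M$, $\mu=\mu_1$, and $s=c\delta_M$, and it proves (6).

In case (a), $e^{-x}\le1/x$ bounds the last two terms of (6) by $H_M/T_M+I_M\le\epsilon_M\le\epsilon/2$. Since $a_M\le1$, the number of rounds is at least $H_M/\epsilon_M\ge4L_f^2/(\mu_2\epsilon^2)$.

In case (b), each of those two terms is at most $\epsilon/4$. Finally, (4) gives $a_m\ge\gamma^{m-1}a_1$, so

$$I_m\le I_1\gamma^{(\alpha-1)(m-1)}. \tag{8}$$

In particular, $I_M\le I_1(\beta_0\epsilon/\gamma)^{\alpha-1}$. ∎

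## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 4.1

**The hypotheses hold.** We have $f^\star=f(0)=0$ and

$$f'(x)=2\sin2x+\frac{2x}{(1+x^2)^2},\qquad f''(x)=4\cos2x+\frac{2-6x^2}{(1+x^2)^3}.$$

Thus we may take $L_f=3$ and $L_g=6$. Moreover, $f''\ge2$ on $[-1/2,1/2]$, and $f(x)\ge1/17$ for $|x|\ge1/4$.

The gradient noise $\omega$ equals $-N$ with probability $1/(N+1)$ and equals $1$ otherwise. Hence $\mathbb E\omega=0$, $\mathbb E\omega^2=N$, and $\mathbb E|\omega|<2$. So $u=\omega/100$ has $\theta<0.02$, and Assumption 2.2 holds as in Section 2.

Since $\delta_m\le0.03$, (3) gives $|\hat f_{\delta_m}-f|\le0.0018$. Therefore $\hat f_{\delta_m}$ attains its global minimum at a point with $|z_m|<1/4$, and $B_m\subset[-0.4,0.4]$. On this interval,

$$\hat f_{\delta_m}''(x)=\frac{Nf''(x-\eta_m)+f''(x+N\eta_m)}{N+1}\ge\frac{2N-6}{N+1}>1.$$

Strong convexity gives (5) with $\mu_1=\mu_2=1$. Together with (3), it also gives $|z_m|\le|\hat f_{\delta_m}'(0)|\le0.12\,\delta_m$. Hence $|z_m-z_{m+1}|\le0.18\,\delta_m<\delta_m/2$, and $f$ is weakly $(1,1)$-nice.

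**The iterates become trapped.** Both (1) and (2) alternate gradient moves $G_m(x):=x-\eta_mf'(x)$ with noise moves $x\mapsto x-\eta\omega$. The rate of a noise move is at most that of the preceding gradient move.

Each $G_m$ is increasing, because $6\eta_m<1$. For $b\in\{-1,2\}$ we have $f'(b)<-1$, so

$$x\ge b\quad\Longrightarrow\quad G_m(x)\ge b+\eta_m.$$

The next noise move subtracts at most $\eta_m$. Thus, once a gradient move starts in $[b,\infty)$, all later points remain there.

Taking $b=-1$ shows that the whole trajectory lies in $[-1,\infty)$. A draw $\omega=-N$ in the first stage adds $\eta_1N=3$, so it moves the trajectory into $[2,\infty)$ permanently. On that half-line, $f\ge4/5$. Such a draw occurs with probability $1-(N/(N+1))^{T_1}$. ∎

### B.2 Proof of Lemma 4.1

(i) Since $\sum_{k\ge m}(1-\gamma)\delta_k=\delta_m$, the sequence $(z_m)$ has a limit $x^\star$ with $\|z_m-x^\star\|\le\delta_m$. By (3), $f(z_m)\le f^\star+2L_f\delta_m$, so $f(x^\star)=f^\star$.

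For the other two parts, note that (5) implies

$$\|\nabla g_m(x)\|\ge\bar\mu\|x-z_m\|\qquad(x\in B_m). \tag{9}$$

(ii) Let $x\in B_1\setminus\{x^\star\}$. The centers of the balls tend to $x^\star$ and their radii tend to zero, so $x\in B_m\setminus B_{m+1}$ for some $m$. As $\gamma\ge1/2$,

$$r:=\|x-z_m\|>3\gamma\delta_m-(1-\gamma)\delta_m\ge\delta_m.$$

By (3) and (9), $\|\nabla f(x)\|\ge(\bar\mu-L_g\theta)r>0$. Also $\|x-x^\star\|\le2r$, so smoothness gives $f(x)-f^\star\le2L_gr^2$. These two bounds prove (ii).

(iii) On $\partial B_m$, (9) gives $3\bar\mu\delta_m\le\|\nabla g_m\|\le\min\{L_f,3L_g\delta_m\}$. Hence $\bar\mu\le L_g$ and $\bar\mu\delta_m\le2L_f$. Since $a_m\le\mu_1/L_g$ and $\alpha\le2$, the inequality $I_m<\epsilon_m$ implies

$$(L_gc\delta_m)^\alpha(2L_f)^{2-\alpha}<(\bar\mu\delta_m)^2\le(\bar\mu\delta_m)^\alpha(2L_f)^{2-\alpha}.$$

Therefore $L_gc<\bar\mu$. ∎

### B.3 Proof of Theorem 4.1

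Let $h:=f-f^\star$. As in (8), $\bar I_m\le\bar I_1q^{m-1}$. Since $\mu_0\le L_g$, we have $\bar a_m\le1$ and hence $1\le\bar a_mT_m\le2$.

**Error on trajectories that stay in $B_1$.** Apply Lemma 3.1 to $h$ in each stage, with $\mu=\mu_0$ and with $A_t$ the event that all iterates so far lie in $B_1$. Lemma 4.1(ii) supplies the PL inequality. If $S$ is the event that the entire trajectory lies in $B_1$, then

$$\mathbb E[h(w_{\rm out})\mathbf 1_S]\le e^{-M}h_1+\sum_{m=1}^Me^{-(M-m)}\bar I_m\le(h_1+4\bar I_1)q^{M-1}.$$

The last step uses $q\ge1/2$ and $\sum_{j\ge0}(2/e)^j<4$. Markov's inequality gives the second term of the theorem.

**Probability of leaving $B_1$.** Let $U:=\{x\in B_1:h(x)<\Delta\}$. Define $V=h$ on $U$ and $V=\Delta$ elsewhere. Fix $y\in U$ and denote the right side of (7) by $Q(v)$. We claim that

$$V(y+v)\le Q(v)\qquad\text{for all }v. \tag{10}$$

If $y+v\in B_1$, this follows from $V\le h$ on $B_1$. Otherwise $y+tv\in\partial B_1$ for some $t\in(0,1)$, and $Q(tv)\ge\Delta>Q(0)$. Convexity of $Q$ then gives $Q(v)\ge\Delta$, which proves (10).

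Let $w\in U$ be an iterate in stage $m$, and put $y:=w-\eta_m\nabla h(w)$. Inequality (10) at $w$ with $p=2$ gives $V(y)\le h(w)<\Delta$, so $y\in U$. Inequality (10) at $y$ with $p=\alpha$ then gives

$$\mathbb E_u[V(y-\delta_mu)]\le V(w)+\bar a_m\bar I_m.$$

Stop the trajectory when it first lies outside $U$, and sum these inequalities. On $S^c$ the stopped value of $V$ is $\Delta$. Since $V\ge0$ and $V(w_1)\le h_1$,

$$\Delta\,\mathbb P(S^c)\le h_1+\sum_{m=1}^MT_m\bar a_m\bar I_m\le h_1+\frac{2\bar I_1}{1-q}.$$

This gives the first term of the theorem. ∎
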